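\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\last}{\mathrm{end}}

\title{A Tight $(2+\epsilon)$-Approximation for Scheduling Wide Coflows in Heterogeneous Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heterogeneous parallel network consists of several switches, called cores, of different speeds. This paper studies the total weighted completion time of divisible coflows in such a network: each flow must stay on one core, where it may be preempted at any time. The best established approximation ratio is $32$. We determine the optimal ratio for wide coflows. For every $\epsilon>0$ there is a (very large) constant $W$ and a randomized polynomial-time $(2+\epsilon)$-approximation for the instances in which every flow shares a port with at least $W$ flows of its coflow that are at least $1-1/W$ times as large. The numbers of ports and cores, the speeds and the release times are arbitrary. The same ratio holds for coflows of any shape if the number of fastest cores is at least $W$ times the largest number of flows between two ports. A ratio of $2-\epsilon$ is NP-hard in both cases. On these instances, heterogeneous cores are therefore no harder to approximate than a single switch.
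\end{abstract}

\section{Introduction}\label{sec:intro}
A stage of a data-parallel job can start only when all transfers from the previous stage have arrived. Chowdhury and Stoica~\cite{CS12} called such a group of transfers a coflow. The standard example is a shuffle, in which many senders each transmit to many receivers. Large data centers carry this traffic on several generations of switches at once, so a scheduler must decide which switch carries each flow as well as when to send it.

Chen~\cite{Chen22} studied the total weighted completion time in these heterogeneous parallel networks. For divisible coflows, whose flows may use different cores but may not be split, he gave a ratio of $O(\log m/\log\log m)$ on $m$ cores. The question behind this bound is how much approximability is lost when one switch is replaced by many unequal ones.

There are two separate obstacles. Ordering the coflows is NP-hard within $2-\epsilon$, already on one core. In addition, keeping flows whole can cost a factor close to $2$, even for a wide coflow. If one port sends $m+1$ unit flows to different ports over $m$ unit-speed cores, it needs time $2$, whereas split flows need only $1+1/m$. Rounding a relaxation that splits flows pays for both obstacles. This paper shows that, for wide coflows, a single factor of $2$ pays for both.

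\subsection{Related Work}
On one core with unit time slots, Qiu \textit{et al.}~\cite{QSZ15} gave the first constant ratio. Without and with release times, the ratios were improved to $4$ and $5$~\cite{AKPY20,SG18}, to $3.415$ and $4.36$~\cite{RS25}, and to $2.77$ and $3.17$~\cite{CFK26}. When preemption is arbitrary and the feasible rates form an explicit packing polytope, randomly slowing down a fractional schedule gives $2+\epsilon$~\cite{QS02,CKPYY19,LLM25}; see also~\cite{IMPP19}. This covers one core, and it covers many cores if flows may be split. The lower bound of $2-\epsilon$ comes from concurrent open shop~\cite{SS13}.

For unsplit flows on heterogeneous cores, Huang \textit{et al.}~\cite{HXN20} gave an $O(m)$-approximation for one coflow. Chen recently improved the bound of~\cite{Chen22} to $32$ for the total weighted completion time and to $3$ for the makespan~\cite{Chen26}. On identical cores he obtained $6-2/m$, or $5-2/m$ without release times~\cite{Chen22b}. The preprint~\cite{Chen23} states ratios of $3+\epsilon$ and $2+\epsilon$, with and without release times, on heterogeneous cores. Its analysis bounds the largest expected completion time of a flow in a coflow. This does not bound the expectation of the largest completion time, so we compare with~\cite{Chen26}.

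If every flow has its own output port, the problem is a case of the concurrent cluster scheduling problem of Murray \textit{et al.}~\cite{MKC16}. They obtain ratio $2$ for identical machines without release times, and ratios that depend on the speeds otherwise. For one coflow on identical cores, the problem is unsplittable routing in a Clos network, whose approximability lies between $3/2$ and $9/5$~\cite{FASDS25}. Minimizing the number of identical cores instead is weighted edge coloring, which Gajjala and Khan~\cite{GK26} relate asymptotically to bin packing at single vertices. Section~\ref{sec:round} is in the same spirit, with several speeds and with time windows.

\subsection{Our Contributions}
Our results concern divisible coflows with arbitrary release times and arbitrary preemption. They are stated for \emph{$W$-spread} instances (Definition~\ref{def:wide}), which include the following three classes:
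\begin{enumerate}
\item the network is arbitrary, and every flow shares a port with at least $W$ flows of its coflow that are at least $1-1/W$ times as large;
\item the cores are identical, and every flow is at most a $1/W$ fraction of its coflow's load on one of its two ports;
\item the coflows have any shape, and the number of fastest cores is at least $W$ times the largest number of flows between two ports.
\end{enumerate}
The results are as follows.
\begin{itemize}
\item For every $\epsilon>0$ there is a $W=W(\epsilon)$ such that the total weighted completion time of $W$-spread instances has a $(2+\epsilon)$-approximation in expected polynomial time (Theorem~\ref{thm:main}). So does the makespan (Corollary~\ref{cor:makespan}).
\item For the total weighted completion time this is tight. A ratio of $2-\epsilon$ is NP-hard on $W$-spread instances, for every $W$ and every fixed list of core speeds (Theorem~\ref{thm:hard}). This follows easily from~\cite{SS13}.
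\end{itemize}

The algorithm rests on three ideas. First, each core runs two schedules side by side, at fractions $U$ and $1-U$ of its speed, with $U$ uniform in $[0,1]$. A time slot that ended at time $c$ now has at least $2(1-c/D)$ expected copies that end by time $D$. Hence a flow with mean completion time $\bar C$ has, on average, a whole slot by time $2\bar C$. This is a form of the slow-motion technique~\cite{QS02,IMPP19} that never cuts a flow into pieces. Second, packings chosen separately at the ports are combined by a product construction that needs only slightly more cores. Third, speeds that occur on too few cores for this construction are shown to be needed only for very short flows.

\subsection{Organization}
Section~\ref{sec:prelim} defines the problem and states the tools we cite. Section~\ref{sec:round} rounds a configuration linear program. Section~\ref{sec:alg} gives the scheduling algorithm, first for a short time horizon and then in general. Section~\ref{sec:results} proves the lower bound and compares the results with earlier ones. Section~\ref{sec:conclusion} concludes.

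\section{Notation and Preliminaries}\label{sec:prelim}
There are $N$ input ports, $N$ output ports and $m$ cores. Core $k$ is a non-blocking $N\times N$ switch of speed $s_k$, and $S=\sum_k s_k$. A coflow $f\in\mathcal F$ has a weight $w_f>0$, a release time $r_f\ge0$ and a nonzero demand matrix $(d_{ijf})$. Each positive entry is a flow $e=(i,j,f)$ of size $d_e=d_{ijf}$. Let $L_{if}=\sum_j d_{ijf}$ and $L_{jf}=\sum_i d_{ijf}$. Let $E(v)$ be the set of flows at port $v$, and $E(i,j)$ the set of flows on the \emph{link} $(i,j)$. All data are rational.

A schedule assigns every flow to one core. At any time, core $k$ transmits at rate $s_k$ a set of its released flows, no two of which share a port. Flows may be preempted at any time but never change core. The completion time $C_f$ is that of the last flow of $f$, and $\OPT$ is the minimum of $\sum_f w_fC_f$.

\begin{defn}\label{def:wide}
Let $\mu$ be the number of cores of the largest speed $s_{\max}$, and let $\psi=\mu s_{\max}/S$. A flow $e=(i,j,f)$ is \emph{$W$-wide} if at least one of the following holds:
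\begin{enumerate}
\item[(a)] at least $W$ flows of $f$, including $e$, use port $i$ or port $j$ and have size at least $(1-1/W)d_e$;
\item[(b)] $d_e\le(\psi/W)\max\{L_{if},L_{jf}\}$.
\end{enumerate}
A coflow is $W$-wide if all its flows are. An instance is \emph{$W$-spread} if every link carries at most $\mu/W$ flows that are not $W$-wide.
\end{defn}

Deleting coflows, changing release times and changing the unit of time all keep an instance $W$-spread.

We may describe a schedule by piecewise constant rates that sum to at most $s_k$ at each port of each core $k$. Between consecutive breakpoints, the Birkhoff--von Neumann decomposition converts the rates in polynomial time into matchings that send the same amounts~\cite{GS76}. In particular, \emph{a core can emulate several virtual cores whose speeds sum to at most its own}.

We use two known rounding results. In both, each item must choose one of finitely many options, and an option places a load in $[0,1]$ on each resource. A fractional choice is a probability distribution on the options of each item.

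\begin{lem}[Karp \textit{et al.}~\cite{KLRTVV87}]\label{lem:karp}
Suppose every option loads at most two resources. A fractional choice can be rounded in polynomial time to an integral choice within its support, so that no load increases by more than $2$.
\end{lem}

This is the rounding theorem of~\cite{KLRTVV87}, applied with one additional row per item that has entry $-2$ on the options of that item.

\begin{lem}[Harris and Srinivasan~\cite{HS19}]\label{lem:hs}
There is an absolute constant $c_0$ with the following property. Suppose the loads of every option sum to at most $D$, where $D\ge2$. Given a fractional choice with all loads at most $T$, an integral choice with all loads at most $c_0(T+\ln D)$ can be found in expected polynomial time.
\end{lem}

\section{Rounding Algorithm for Pools of Identical Cores}\label{sec:round}
Fix an integer $R\ge100$, let $\eta=1/R$, and fix an integer $q\ge1$. In this section the release times are integers, and time consists of the \emph{cells} $(t-1,t]$ for $t=1,\dots,q$.

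A \emph{pool} $g$ is a set of cores of a common speed $\sigma_g$. Each pool is designated either \emph{regular} or \emph{fine}. Let $p_{eg}=d_e/\sigma_g$. Flow $e$ is \emph{small} in $g$ if $p_{eg}\le\eta$, and \emph{large} otherwise. Its \emph{share} is
\[
\omega_{eg}=\min\{1,\,p_{eg}/\eta\}.
\]

A \emph{slot type} is a vector $a=(a_1,\dots,a_q)$ that reserves time $a_t$ in cell $t$. For each cell there is one \emph{small} type, equal to $\eta$ in that cell and $0$ elsewhere. The \emph{large} types are the vectors with $\sum_t a_t>\eta$ whose entries are multiples of $\eta^2/q$ in $[0,1+2\eta]$. Let $A$ be the number of types, and let $\last(a)=\max\{t:a_t>0\}$. Type $a$ is \emph{admissible} for a flow $e$ of coflow $f$ in pool $g$ if $a_t=0$ for all $t\le r_f$ and one of the following holds:
\begin{itemize}
\item $e$ is small in $g$ and $a$ is small;
\item $g$ is regular, $e$ is large in $g$, and $a$ is large with $\sum_t a_t\ge p_{eg}$.
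\end{itemize}
Thus a large flow occupies a whole slot, and a small flow occupies an $\omega_{eg}$ fraction of one.

A \emph{configuration} $\pi$ consists of $\pi_a\in\mathbb Z_{\ge0}$ slots of each type $a$, with $\sum_a\pi_aa_t\le1+2\eta$ for every $t$. It describes one port of one core. Let $\Pi$ be the set of configurations. A configuration has at most $K=2q/\eta$ slots, and every single slot is a configuration.

Given a real size $\nu_g$ for each pool, consider the following system.
\begin{subequations}\label{lp}
\begin{align}
&\sum_{g,a}x_{ega}=1 &&\forall e \label{lp:a}\\
&\sum_{e\in E(v)}\omega_{eg}x_{ega}\le\sum_{\pi\in\Pi}\pi_a\,y_{vg\pi} &&\forall v,g,a \label{lp:b}\\
&\sum_{\pi\in\Pi}y_{vg\pi}=\nu_g &&\forall v,g \label{lp:c}\\
&\sum_{e\in E(i,j)}\sum_a\omega_{eg}x_{ega}\le\theta\nu_g &&\forall i,j,\ \forall\text{ regular }g \label{lp:d}\\
&x,y\ge0,\quad x_{ega}=0\text{ unless $a$ is admissible for $e$ in $g$.} \label{lp:e}
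\end{align}
\end{subequations}
Here $x_{ega}$ indicates that flow $e$ uses a slot of type $a$ in pool $g$, and $y_{vg\pi}$ counts the cores of $g$ on which port $v$ has configuration $\pi$. Constraints~\eqref{lp:b} and~\eqref{lp:c} say that each port, considered alone, can fractionally pack its flows into $\nu_g$ cores. Constraint~\eqref{lp:d} keeps any one link from dominating a regular pool. The system does not require the two ports of a flow to offer it a slot on the same core. The rounding has to arrange this.

We choose the following constants, which depend only on $\eta$ and $q$:
\[
\zeta=\frac\eta4,\qquad \Lambda=\Bigl(1+\frac1\zeta\Bigr)|\Pi|,\qquad \xi=\frac{\zeta^3}{2AK^2\Lambda^5}.
\]
Then we choose an integer $Q$ and a rational $\theta\in(0,1)$ with $c_0\bigl(K/Q+\theta\ln(K/\theta)\bigr)\le\xi$. Finally, we set $B=\Lambda^{2Q}$ and $\nu_0=3(A+B)/\zeta$.

A \emph{batch} is a set of cores of one pool, together with one configuration for each port that is used on all these cores. Algorithm~\ref{alg:round} divides each pool into a constant number of batches. Errors of a few flows per batch are then negligible.

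\begin{algorithm}[ht]
\caption{batch-rounding}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE a solution $(x,y)$ of \eqref{lp} with all $\nu_g\ge\nu_0$
\FOR{every pool $g$}
\STATE if $g$ is regular, compute the lists and colors of Lemma~\ref{lem:lists}
\STATE form the batches of Lemma~\ref{lem:batches} and divide each $x_{ega}$ among them
\ENDFOR
\STATE choose one batch and one type for every flow by Lemma~\ref{lem:karp}
\STATE in every batch, assign the flows of each type to cores by bipartite edge coloring
\end{algorithmic}
\end{algorithm}

In the next two lemmas we fix a pool and omit its index $g$. Let $\lambda_{va}=\sum_{e\in E(v)}\omega_ex_{ea}$. By~\eqref{lp:b} and~\eqref{lp:c}, we have $\sum_a\lambda_{va}\le K\nu$. We call the left side of~\eqref{lp:d} the share of link $(i,j)$.

\begin{lem}\label{lem:lists}
For a regular pool, the following can be computed in expected polynomial time.
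\begin{enumerate}
\item[(i)] For every port $v$, a list $\pi^{v,1},\dots,\pi^{v,\Lambda}$ of configurations whose averages $\bar\pi_{va}=\frac1\Lambda\sum_l\pi^{v,l}_a$ satisfy $\bar\pi_{va}\ge1/\Lambda$ and $\lambda_{va}\le(1+\zeta)\nu\bar\pi_{va}$ for every type $a$.
\item[(ii)] A coloring $\chi$ of the inputs by $1,\dots,Q$ and of the outputs by $Q+1,\dots,2Q$, such that the links from any port to the ports of any one color have total share at most $\xi\nu$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) List each $\pi\in\Pi$ exactly $\lfloor|\Pi|y_{v\pi}/(\zeta\nu)\rfloor+1$ times. This gives at most $\Lambda$ entries, and we pad the list with empty configurations. Every type occurs in the list, so $\bar\pi_{va}\ge1/\Lambda$. Each $\pi$ makes up at least a $y_{v\pi}/((1+\zeta)\nu)$ fraction of the list, so the other inequality follows from~\eqref{lp:b}.

(ii) Take the ports as items, their possible colors as options, and the pairs (port, color) as resources. Giving color $c$ to $v'$ loads $(v,c)$ by the share of the link between $v$ and $v'$, divided by $\theta\nu$. These loads are at most $1$ by~\eqref{lp:d}, and the loads of one option sum to at most $K/\theta$. The uniform fractional choice has loads at most $K/(\theta Q)$. Lemma~\ref{lem:hs} gives a coloring in which each total share is at most
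\[
\theta\nu\, c_0\Bigl(\frac K{\theta Q}+\ln\frac K\theta\Bigr)\le\xi\nu. \qedhere
\]
\end{proof}

\begin{lem}\label{lem:batches}
Let $\nu\ge\nu_0$. In expected polynomial time we can form batches with at most $(1+\eta)\nu$ cores in total, and write $x_{ea}=\sum_b x_{eab}$ as a sum of nonnegative terms over the batches $b$, so that the following holds. If batch $b$ has $n$ cores and port $v$ has configuration $\pi$ in it, then
\begin{equation}\label{eq:batch}
\sum_{e\in E(v)}\omega_ex_{eab}\le(n-2)\pi_a\qquad\text{for every type }a.
\end{equation}
\end{lem}
\begin{proof}
A fine pool uses only small types. Take one batch of $\lceil\nu\rceil+2$ cores, in which every port has the maximum number $R+2$ of small slots in every cell. Then~\eqref{eq:batch} follows from~\eqref{lp:b} and~\eqref{lp:c}.

Now let the pool be regular. For every vector $b\in\{1,\dots,\Lambda\}^{2Q}$, create a \emph{main} batch of $\lceil(1+2\zeta)\nu/B\rceil+2$ cores. In this batch, port $v$ uses entry $b_{\chi(v)}$ of its list. For every type $a$, create a \emph{reserve} batch of $\lceil\zeta\nu/A\rceil+2$ cores, in which every port has one slot of type $a$. The number of cores is at most
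\[
(1+3\zeta)\nu+3(A+B)\le(1+\eta)\nu.
\]

Regard the main batch $b$ as uniformly random, and define
\[
\varphi_{va}(b)=\frac{\pi^{v,b_{\chi(v)}}_a}{\bar\pi_{va}}\in[0,\Lambda].
\]
This variable has mean $1$ and depends only on $b_{\chi(v)}$. For a flow $e$ on link $(i,j)$, first set
\[
x_{eab}=x_{ea}\,\varphi_{ia}(b)\,\varphi_{ja}(b)/B.
\]
The two factors are independent because $\chi(i)\ne\chi(j)$. Hence these values sum to $x_{ea}$. The left side of~\eqref{eq:batch} equals $\varphi_{va}(b)Z_{va}(b)/B$, where
\[
Z_{va}(b)=\sum_{e\in E(v)}\omega_ex_{ea}\,\varphi_{v(e),a}(b)
\]
and $v(e)$ is the other port of $e$.

The mean of $Z_{va}$ is $\lambda_{va}$. Grouping its terms by the color of $v(e)$ writes it as a sum of $Q$ independent variables. Each lies in $[0,\Lambda\xi\nu]$ by Lemma~\ref{lem:lists}(ii). The variance is therefore at most $\Lambda\xi\nu\lambda_{va}\le\Lambda\xi K\nu^2$. Call $b$ \emph{bad} for $(v,a)$ if $Z_{va}(b)>\lambda_{va}+\zeta\nu/\Lambda$. By Chebyshev's inequality, this has probability at most $\xi K\Lambda^3/\zeta^2$.

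Whenever $b$ is bad for $(i,a)$ or for $(j,a)$, move $x_{eab}$ to the reserve batch of type $a$. The fraction of $x_{ea}$ that is moved is at most
\[
\Lambda^2\cdot\frac{2\xi K\Lambda^3}{\zeta^2}=\frac\zeta{AK}.
\]
So a port has load at most $\zeta\lambda_{va}/(AK)\le\zeta\nu/A$ in this reserve batch, and~\eqref{eq:batch} holds there.

In a main batch that is bad for $(v,a)$, the left side of~\eqref{eq:batch} is now zero. In any other main batch, Lemma~\ref{lem:lists}(i) bounds it by
\[
\frac{\pi_a}{B\bar\pi_{va}}\Bigl(\lambda_{va}+\frac{\zeta\nu}\Lambda\Bigr)\le\pi_a\frac{(1+2\zeta)\nu}B. \qedhere
\]
\end{proof}

\begin{thm}\label{thm:round}
Let $(x,y)$ satisfy \eqref{lp}, with $\nu_g\ge\nu_0$ for all $g$. In expected polynomial time, batch-rounding gives every flow $e$ a pair $(g,a)$ with $x_{ega}>0$ and a core of pool $g$. It uses at most $(1+\eta)\nu_g$ cores of each pool $g$. It yields a schedule that sends each flow of type $a$ within the intervals $\bigl((1+3\eta)(t-1),(1+3\eta)t\bigr]$ with $a_t>0$.
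\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:karp} to all pools together. The items are the flows, the options are the pairs (batch, type), and the resources are the triples (port, batch, type). An option places the share of the flow on two resources. Consider a resource in~\eqref{eq:batch}. If $\pi_a=0$, no option in the support uses it. Otherwise its rounded load is at most $(n-2)\pi_a+2\le n\pi_a$.

Fix a batch of $n$ cores and a type $a$. We use the splitting argument of Melen and Turner~\cite{MT89}. At each port, sort the flows that chose this batch and type by non-increasing share, and cut the list into groups of $n$, the last possibly smaller. With the groups as vertices, the flows form a bipartite multigraph of maximum degree at most $n$. By K\H onig's theorem it has a proper edge coloring with $n$ colors. Use the colors as cores, so that a core receives at most one flow from each group.

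If $a$ is large, all shares are $1$, and a port receives at most $\pi_a$ flows on each core. Each of them needs time at most $a_t$ in each cell $t$.

If $a$ is small, a flow from the first group has share at most $1$. A flow from a later group has share at most the average of the preceding group. So a port receives total share at most $\pi_a+1$ on each core, which takes time at most $\eta(\pi_a+1)$.

There is one small type per cell. Hence every port of every core needs time at most $1+3\eta$ in every cell. Stretch the cells to this length and use constant rates within each cell.
\end{proof}

\section{Approximation Algorithm for Divisible Coflow Scheduling}\label{sec:alg}
We first treat a short time horizon. Keep $\eta$ and $q$ fixed, and let the release times be integers. Set
\[
M=\frac{\nu_0}\eta,\qquad \kappa=\Bigl\lceil\log_{1+\eta}\frac{2qM}\eta\Bigr\rceil,\qquad \alpha=\frac{\eta^2}{40q},\qquad \beta=\frac\alpha\kappa,\qquad W=W(\eta,q)=\Bigl\lceil\frac{7qM^2}{\alpha\beta\eta\theta}\Bigr\rceil.
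\]

Round every speed up to a power of $1+\eta$. Cores of equal rounded speed form a \emph{class}. Number the classes $g=1,2,\dots$ from fastest to slowest. Let $\hat s_g$ be the rounded speed of class $g$, and let $S_g$ be the sum of the rounded speeds of its cores. Define the prefix sum and the \emph{level} of the class by
\[
P_g=S_1+\dots+S_g,\qquad h(g)=\lceil\log_2P_g\rceil.
\]
The class is \emph{major} if $S_g\ge\beta2^{h(g)}$, and \emph{minor} otherwise.

Each class becomes one pool. A major class with at least $M$ cores is a regular pool, with $\sigma_g=\hat s_g$. In every other class, we divide each core into $M$ virtual cores of speed $\sigma_g=\hat s_g/M$, and these form a fine pool. Let $m_g$ be the number of cores of pool $g$. In both cases $m_g\ge M$ and $m_g\sigma_g=S_g$. Our linear program is
\begin{equation}\label{lp2}
\begin{aligned}
\min\quad&\sum_{f\in\mathcal F}w_fC_f\\
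\text{s.t.}\quad&\sum_{g,a}\last(a)\,x_{ega}\le C_f\qquad\text{for every flow $e$ of every coflow $f$},\\
&(x,y)\text{ satisfies \eqref{lp} with }\nu_g=(1+\eta)m_g.
\end{aligned}
\end{equation}
It has polynomial size. An optimal solution $(\bar x,\bar y,\bar C)$ satisfies $1\le\bar C_f\le q$. Algorithm~\ref{alg:pair} converts it into a schedule.

\begin{algorithm}[ht]
\caption{complementary-speed-scheduling}\label{alg:pair}
\begin{algorithmic}[1]
\REQUIRE an optimal solution $(\bar x,\bar y,\bar C)$ of \eqref{lp2}
\STATE let $\rho=2(1-3\eta)\eta$, and let $D_f=2\bar C_f(1-3\eta)/(1-6\eta)$ for all $f$
\FOR{every pool $g$ and $u=1,\dots,R$}
\STATE take $\lfloor\eta m_g\rfloor$ unused cores of $g$, and divide each into two virtual cores of speeds $\frac u{R+1}\sigma_g$ and $\frac{R+1-u}{R+1}\sigma_g$
\STATE define a pool $(g,u)$ with the speed $\sigma_g$ and designation of $g$, and with size $\rho(1+\eta)m_g$
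\STATE set $y_{v(g,u)\pi}=\rho\,\bar y_{vg\pi}$ for all $v$ and $\pi$
\STATE for each flow $e$ of each coflow $f$, set $x_{e(g,u)a}=\rho\,\bar x_{ega}$ if $u\ge R\cdot\last(a)/D_f$, and $0$ otherwise
\ENDFOR
\STATE scale the values $x_{e(g,u)a}$ of each flow $e$ so that they sum to $1$
\STATE run batch-rounding on $(x,y)$ with the pools $(g,u)$
\STATE slow the schedule of pool $(g,u)$ by the factor $(R+1)/u$, and run it on the virtual cores of speed $\frac u{R+1}\sigma_g$ made from pool $g$
\STATE slow the whole schedule by the factor $1+\eta$ to return to the true speeds
\end{algorithmic}
\end{algorithm}

The program~\eqref{lp2} bars large flows from fine pools and limits the share of each link, so we must prove that it is a relaxation. This is the only place where the instance needs to be spread.

In the next two lemmas, the instance is $W$-spread. We fix a \emph{reference schedule} that completes each coflow $f$ by an integer time $C^*_f\le q$. Its rates remain feasible for the rounded speeds. If a flow $e$ satisfies Definition~\ref{def:wide}(a), its \emph{companions} are the flows counted there. Otherwise its only companion is $e$ itself. Let $g(e)$ be the slowest class that carries a companion of $e$ in the reference schedule, and let $P(e)=P_{g(e)}$.

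\begin{lem}\label{lem:link}
\begin{enumerate}
\item[(i)] Every flow $e$ of coflow $f$ satisfies $d_e\le(1+\eta)\hat s_{g(e)}(C^*_f-r_f)$.
\item[(ii)] For every link and every $P>0$, the flows $e$ on the link with $P(e)\le P$ have total size at most $7qP/W$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Some companion, of size at least $(1-1/W)d_e\ge d_e/(1+\eta)$, is sent by one core of class $g(e)$ between times $r_f$ and $C^*_f$.

(ii) We may assume $P\ge P_1\ge\mu s_{\max}$, since otherwise there are no such flows. Let the link be $(i,j)$. We bound three kinds of flows.

First take the flows that satisfy Definition~\ref{def:wide}(a). They belong to different coflows, so their sets of companions are disjoint. The companions of $e$ have total size at least $Wd_e/2$. All companions use port $i$ or port $j$, on cores of total speed at most $P$, so together they have size at most $2qP$. These flows contribute at most $4qP/W$.

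The flows that satisfy Definition~\ref{def:wide}(b) contribute at most
\[
\frac\psi W\sum_f(L_{if}+L_{jf})\le\frac{2q\psi S}W\le\frac{2qP}W.
\]
At most $\mu/W$ flows remain, each of size at most $qs_{\max}$. They contribute at most $qP/W$.
\end{proof}

Say that $e$ is \emph{near} class $g$ if $P(e)\le2^{h(g)}/\alpha$. Lemma~\ref{lem:link} has three consequences.
\begin{enumerate}
\item[(F1)] If $\hat s_g\ge(1+\eta)^\kappa\hat s_{g(e)}$, then $e$ is small in pool $g$.
\item[(F2)] If class $g$ is major and its pool is fine, then every flow near $g$ is small in $g$.
\item[(F3)] If a regular pool $g$ receives only flows near $g$, then it satisfies~\eqref{lp:d}.
\end{enumerate}
For (F1), part (i) gives $d_e\le2q\hat s_{g(e)}\le\eta\hat s_g/M$. For the others, let $g$ be major. By part (ii), the flows on one link that are near $g$ have total size at most
\[
\frac{7q\,2^{h(g)}}{\alpha W}\le\frac{7qS_g}{\alpha\beta W}\le\frac{\eta\theta S_g}{M^2}.
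\]
If the pool is fine, then $S_g<M\hat s_g=M^2\sigma_g$, so this total is less than $\eta\sigma_g$. This proves (F2). Since $\omega_{eg}\le d_e/(\eta\sigma_g)$, the total share is at most $\theta m_g$, which proves (F3).

\begin{lem}\label{lem:relax}
The program~\eqref{lp2} has a feasible solution with $C_f=C^*_f$ for all $f$.
\end{lem}
\begin{proof}
We place the flows of each coflow $f$ fractionally, using only types supported on the cells $r_f+1,\dots,C^*_f$. The constraints on $C_f$ then hold automatically. A fraction $x$ of flow $e$ counts as $xd_e$ units of data. Some fractions are first \emph{evicted} and are placed in the last step. We start by evicting every flow that is not near the class that carries it in the reference schedule.

\emph{Step 1: major classes.} The remaining flows of a major class stay in its pool. A small flow is divided among the small types in proportion to the data it sends in each cell. A large flow occurs only in a regular pool, by (F2). It receives the type obtained by rounding its transmission time in each cell, at speed $\sigma_g$, up to a multiple of $\eta^2/q$.

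In a regular pool, consider one port of one core. It has at most $q/\eta$ large flows, so the rounding adds at most $\eta$ to each cell. Rounding the total time of its small flows in each cell up to whole small slots adds at most another $\eta$. We obtain one configuration for each of the $m_g$ cores, and these configurations satisfy~\eqref{lp:b}.

In every fine pool, we give each port $m_g$ copies of the configuration with $R$ small slots per cell. Then~\eqref{lp:b} holds as long as the port has at most $S_g$ units of data in each cell. For a major class, the reference schedule guarantees this.

\emph{Step 2: minor classes.} Fix a level $h$. Lay out the cores of the minor classes of level $h$ as consecutive intervals starting at $0$, fastest first. The length of each interval is the rounded speed of its core. Let $I_k$ be the interval of core $k$, and let $J_g$ be the union of the intervals of class $g$.

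Translate $I_k$ to the left by $\alpha2^h$ to get $I_k'$. Of each remaining flow on core $k$, place the fraction $|I'_k\cap J_g|/|I_k|$ in pool $g$, and divide it among the cells as in Step~1. Evict the fraction that corresponds to the negative part of $I'_k$. The intervals $I'_k$ are disjoint, so a port receives at most $|J_g|=S_g$ units of data in each cell of pool $g$.

Every $J_g$ is shorter than $\beta2^h$, and the translation has length $\kappa\beta2^h$. So each placed fraction moves to a class at least $(1+\eta)^\kappa$ times faster than its original class. It is small there by (F1).

\emph{Step 3: the evicted data.} We claim that, at each port and for each $P>0$, the evicted data of flows with $P(e)\le P$ amount to at most
\begin{equation}\label{eq:evicted}
5\alpha qP.
\end{equation}
Such a flow, if evicted at the start, was on a class with $P_g\le2^{h(g)}<\alpha P$. These classes carry at most $\alpha qP$ units through the port. At level $h$, Step~2 evicts at most $\alpha q2^h$ units at the port, all from flows with $P(e)>2^{h-1}$. Summing over the levels with $2^h<2P$ gives at most $4\alpha qP$. This proves the claim.

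\emph{Step 4: placing the evicted data.} Call class $g$ \emph{good} for $e$ if $P(e)/2<P_g\le P(e)$, and either pool $g$ is regular or $e$ is small in it. The classes with $P(e)/2<P_g\le P(e)$ have total speed at least $P(e)/2$, and $e$ is near all of them. The major ones are good by (F2). By (F1), at most $\kappa$ minor ones are not good. Each of those has $S_g<2\beta P(e)$. Hence the good classes have total speed at least $(1/2-2\alpha)P(e)\ge P(e)/4$.

Divide the evicted fraction of $e$ among its good classes in proportion to $S_g$. Let $f$ be the coflow of $e$. Where $e$ is small, use the small type of cell $C^*_f$. Where it is large, use the type that equals $1+\eta$ on the cells $r_f+1,\dots,C^*_f$. This type is admissible by Lemma~\ref{lem:link}(i), because $\hat s_g\ge\hat s_{g(e)}$.

In this step, class $g$ receives only flows with $P_g\le P(e)<2P_g$. It receives at most a $4S_g/P_g$ fraction of the evicted data of each. By~\eqref{eq:evicted}, it receives at most $40\alpha qS_g=\eta^2S_g$ units at each port. Their total share is at most $\eta^2S_g/(\eta\sigma_g)=\eta m_g$. Add the share of each type $a$ to the $y$-value of the configuration with a single slot of type $a$. This maintains~\eqref{lp:b}, and now $\sum_\pi y_{vg\pi}\le(1+\eta)m_g$. Fill up with the empty configuration to obtain~\eqref{lp:c}.

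Finally, a regular pool has received only flows near it, so~\eqref{lp:d} holds by (F3).
\end{proof}

\begin{lem}\label{lem:pair}
If~\eqref{lp2} is feasible, then complementary-speed-scheduling returns a feasible schedule in which every coflow $f$ completes by time $(2+20\eta)\bar C_f$.
\end{lem}
\begin{proof}
For any $z>0$, at least $R-z$ of the integers $1,\dots,R$ are at least $z$. So before the scaling in line~8, the values of a flow $e$ of coflow $f$ sum to at least
\[
\sum_{g,a}\rho\,\bar x_{ega}\,R\Bigl(1-\frac{\last(a)}{D_f}\Bigr)\ge2(1-3\eta)\Bigl(1-\frac{\bar C_f}{D_f}\Bigr)=1.
\]
The scaling therefore increases no value. For pool $(g,u)$, the size and the $y$-values are $\rho$ times those of pool $g$, and the $x$-values are at most $\rho$ times those of pool $g$. Hence $(x,y)$ satisfies~\eqref{lp}. Each size is at least $\eta m_g\ge\nu_0$, so Theorem~\ref{thm:round} applies.

Since $\eta m_g\ge1/\eta$, the number of cores used for pool $(g,u)$ is at most
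\[
2(1-3\eta)(1+\eta)^2\eta m_g\le2(1-\eta)\eta m_g\le2\lfloor\eta m_g\rfloor.
\]
Line~3 uses at most $m_g$ cores of pool $g$ in total. It creates exactly $2\lfloor\eta m_g\rfloor$ virtual cores of speed $\frac u{R+1}\sigma_g$, half in iteration $u$ and half in iteration $R+1-u$. So line~10 can be carried out. Slowing a schedule only postpones transmissions, so the release times are respected.

A flow of coflow $f$ that receives pool $(g,u)$ and type $a$ has $\last(a)/u\le D_f/R$. It finishes by time
\[
(1+\eta)\cdot\frac{R+1}u\cdot(1+3\eta)\last(a)\le(1+\eta)^2(1+3\eta)D_f\le(2+20\eta)\bar C_f,
\]
where the last step uses $\eta\le1/100$.
\end{proof}

Lemmas~\ref{lem:relax} and~\ref{lem:pair} give the following theorem.

\begin{thm}\label{thm:short}
Consider a $W(\eta,q)$-spread instance with integer release times. Suppose some schedule completes each coflow $f$ by an integer time $C^*_f\le q$. Then a schedule of cost at most $(2+20\eta)\sum_fw_fC^*_f$ and length at most $(2+20\eta)q\le3q$ can be found in expected polynomial time.
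\end{thm}

\subsection{An Extension for an Arbitrary Time Horizon}
We now divide an instance into blocks with short horizons. The division uses estimates obtained by the doubling method of~\cite{HSSW97}, and randomly shifted geometric intervals as in~\cite{Sit14}. Choose the unit of time so that $d_e/s_{\max}\ge1$ for all flows. From now on, $C^*_f\ge1$ denotes the completion time of $f$ in an optimal schedule.

\begin{lem}\label{lem:estimate}
For any instance, one can compute in polynomial time powers of two $\tau_f$ with $\sum_fw_f\tau_f\le5\,\OPT$, and a schedule that completes each coflow $f$ by time $8\tau_f$.
\end{lem}
\begin{proof}
For $h=0,1,\dots$, solve the following linear program. It selects a fraction $z_f\in[0,1]$ of each coflow, with $z_f=0$ if $r_f>2^h$. It divides a $z_f$ fraction of each flow $e$ of $f$ among the cores with $d_e/s_k\le2^h$, so that each port of each core receives at most $2^h$ units of time. It minimizes $\sum_fw_f(1-z_f)$.

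Let $\mathcal F_h=\{f:z_f\ge1/2\}$. The optimal schedule gives a feasible solution, so
\[
\sum_{f\notin\mathcal F_h}w_f\le2\sum_{f:\,C^*_f>2^h}w_f.
\]
In particular, $\mathcal F_h=\mathcal F$ after polynomially many steps. Let $\tau_f$ be the least $2^h$ with $f\in\mathcal F_h$. Then $\tau_f\le1+\sum_{h:f\notin\mathcal F_h}2^h$, and therefore
\[
\sum_fw_f\tau_f\le\sum_fw_f+2\sum_fw_f\sum_{h:\,2^h<C^*_f}2^h\le5\,\OPT.
\]

For the coflows with $\tau_f=2^h$, divide the fractional assignment by $z_f$. The port loads are then at most $2\cdot2^h$. Lemma~\ref{lem:karp} rounds it to an assignment with port loads at most $4\cdot2^h$. Send these coflows during $(4\cdot2^h,8\cdot2^h]$.
\end{proof}

\begin{thm}\label{thm:main}
For every $\epsilon\in(0,1]$ there is an integer $W$ with the following property. For every $W$-spread instance, with arbitrary speeds and release times, a schedule with $\sum_fw_fC_f\le(2+\epsilon)\OPT$ can be found in expected polynomial time.
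\end{thm}
\begin{proof}
Let $R=\lceil100/\epsilon\rceil$, $\eta=1/R$, $\ell=R^2$, $q=2^\ell(R+8)+1$ and $W=W(\eta,q)$. For an offset $o\in\{0,\dots,\ell-1\}$ and an integer $p$, let $T_p=2^{o+p\ell}$. Block $p$ consists of the coflows with $T_p<\tau_f\le T_{p+1}$. Let $p(f)$ be the block of $f$.

Over the $\ell$ offsets, $T_{p(f)}$ takes each of the values $\tau_f/2,\dots,\tau_f/2^\ell$ once. Its average is therefore at most $\tau_f/\ell$. Choose the offset that minimizes $\sum_fw_fT_{p(f)}$. By Lemma~\ref{lem:estimate},
\begin{equation}\label{eq:offset}
\sum_fw_fT_{p(f)}\le5\eta^2\,\OPT.
\end{equation}

Treat each nonempty block $p$ as a separate instance with time unit $T_p$, and round its release times up to multiples of $T_p$. It has the following reference schedule. Restrict the optimal schedule to the coflows of the block that finish by time $RT_{p+1}$. After that time, send the other coflows of the block by the schedule of Lemma~\ref{lem:estimate}, which takes at most $8T_{p+1}$. Then delay everything by $T_p$, so that the rounded release times are respected. The completion time of $f$, rounded up to a multiple of $T_p$, is at most
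\[
\min\bigl\{(1+8\eta)C^*_f+2T_p,\ qT_p\bigr\}.
\]

Theorem~\ref{thm:short} thus gives a schedule for the block of length at most $3qT_p$. Start it at time $6qT_{p-1}$. It ends by time $6qT_p$, so the blocks do not overlap. The starting time is at most $6(R+9)T_p\le7T_p/\eta$. By~\eqref{eq:offset}, the total cost is at most
\begin{align*}
&(2+20\eta)\sum_fw_f\bigl((1+8\eta)C^*_f+2T_{p(f)}\bigr)+\frac7\eta\sum_fw_fT_{p(f)}\\
&\qquad\le(2+38\eta)\OPT+\frac8\eta\sum_fw_fT_{p(f)}\le(2+78\eta)\OPT\le(2+\epsilon)\OPT. \qedhere
\end{align*}
\end{proof}

\section{Results and Discussion}\label{sec:results}
We first show that the ratio in Theorem~\ref{thm:main} is tight. In concurrent open shop, job $f$ needs time $p_{if}$ on each machine $i$, the machines work independently, and a job completes when all its parts do. Sachdeva and Saket~\cite{SS13} proved that its total weighted completion time is NP-hard to approximate within $2-\epsilon$ for every $\epsilon>0$.

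\begin{thm}\label{thm:hard}
Fix $\epsilon>0$, a positive integer $W$ and speeds $s_1,\dots,s_m$. It is NP-hard to approximate the total weighted completion time within $2-\epsilon$, even if all coflows are $W$-wide, all release times are zero, and every link carries at most one flow.
\end{thm}
\begin{proof}
Scale the speeds to integers. Given a concurrent open shop instance, make each machine an input port and each job a coflow of the same weight. For each $p_{if}>0$, create $WS$ flows of size $p_{if}/W$ from input $i$, each to a new output port. Add unused inputs to make the two sides equal. Every flow satisfies Definition~\ref{def:wide}(a).

If core $k$ carries $Ws_k$ of these flows, then every core needs time exactly $p_{if}$ for them. So a shop schedule gives a coflow schedule with the same completion times.

Conversely, take a coflow schedule. Input $i$ sends at total rate at most $S$, so $\sum_{f':C_{f'}\le C_f}p_{if'}\le C_f$ for all $i$ and $f$. Processing the jobs in non-decreasing order of $C_f$ therefore completes each job $f$ by time $C_f$. Hence the two optima are equal.
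\end{proof}

The short-horizon algorithm also applies to the makespan.

\begin{cor}\label{cor:makespan}
For every $\epsilon\in(0,1]$ there is a $W$ such that the makespan of $W$-spread instances has a $(2+\epsilon)$-approximation in expected polynomial time.
\end{cor}
\begin{proof}
Let $R=\lceil100/\epsilon\rceil$, $\eta=1/R$, $q=R+1$ and $W=W(\eta,q)$. Scale time so that the optimal makespan is at least $1$. For $T=1,(1+\eta),(1+\eta)^2,\dots$, take $\eta T$ as the time unit and round the release times up. Stop at the first $T$ for which~\eqref{lp2} is feasible.

Once $T$ reaches the optimal makespan, an optimal schedule delayed by one unit is a reference schedule. By Lemma~\ref{lem:relax}, we stop with $T$ at most $1+\eta$ times the optimum. Lemma~\ref{lem:pair} gives makespan at most $(2+20\eta)(1+\eta)T$, and $(2+20\eta)(1+\eta)^2\le2+\epsilon$.
\end{proof}

Coflows that are not wide can be served alongside the wide ones.

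\begin{cor}\label{cor:mixed}
Let $\epsilon$ and $W$ be as in Theorem~\ref{thm:main}, and let $\delta\in(0,1)$ be rational. For an arbitrary instance, one can find in expected polynomial time a schedule of cost at most
\[
\frac{2+\epsilon}{1-\delta}\sum_{f\text{ $W$-wide}}w_fC^*_f+\frac{40}\delta\sum_{\text{other }f}w_fC^*_f.
\]
\end{cor}
\begin{proof}
Schedule the $W$-wide coflows by Theorem~\ref{thm:main}. Schedule the others by Lemma~\ref{lem:estimate}, which has ratio $40$. Run the two schedules together, at fractions $1-\delta$ and $\delta$ of the speed of every core.
\end{proof}

Table~\ref{tab} compares the ratios. The earlier bounds apply to all instances, and we know of no better ones for spread instances.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Objective & Cores & Previous & This paper ($W$-spread)\\
\hline
$\sum w_fC_f$, release times & heterogeneous & $32$ \cite{Chen26} & $2+\epsilon$ (tight)\\
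$\sum w_fC_f$, release times & identical & $6-2/m$ \cite{Chen22b} & $2+\epsilon$ (tight)\\
Makespan & heterogeneous & $3$ \cite{Chen26} & $2+\epsilon$\\
\hline
\end{tabular}
\caption{Approximation ratios for divisible coflows.}\label{tab}
\end{table}

If every flow has its own output port, the instance is $W$-spread as soon as $\mu\ge W$. Theorem~\ref{thm:main} therefore also gives the tight ratio for concurrent cluster scheduling~\cite{MKC16} with release times and non-migratory preemption, provided that all clusters have the same list of speeds and at least $W$ machines of the top speed.

\section{Concluding Remarks}\label{sec:conclusion}
For wide divisible coflows, the total weighted completion time can be approximated within $2+\epsilon$ on every heterogeneous parallel network, and $2-\epsilon$ is NP-hard. The number of cores, their speeds and the release times do not affect this threshold.

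The result is asymptotic. Our constant $W(\epsilon)$ is far too large for practice, and we have not tried to reduce it. We do not determine the threshold for instances that are not spread, and we do not treat indivisible coflows. Spreadness is used only to show that~\eqref{lp2} is a relaxation. To remove it, one would have to handle links that fill a constant fraction of a pool, and long flows that can use only a few fast cores. Whether the ratio $2+\epsilon$ is attainable in these two cases remains open.

\end{document}
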